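\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{cor}[definition]{Corollary}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hW}{\widehat W}
\newcommand{\hA}{\widehat A}

\title[On the parameter of $SL(\alpha)$]{On the dependence of $\alpha$-unchaining single linkage on its parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The hierarchical clustering methods $SL(\alpha)$ and $SL^*(\alpha)$ depend on an integer parameter, and their output is known not to be monotone in it. We prove that, by adding points to a finite metric space, the dendrograms induced on it for $\alpha=1,\dots,k$ can be prescribed arbitrarily. We also determine, up to a constant factor, the largest number of different dendrograms obtained from $n$ points as $\alpha$ varies. It is $n(\log\log n/\log n)^2$ for $SL(\alpha)$ and $n$ for $SL^*(\alpha)$.
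\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Carlsson and M\'emoli proved in \cite{CM} that single linkage ($SL$) is characterized by three axioms and is stable in the Gromov-Hausdorff sense. Its drawback is the chaining effect. To reduce it, Mart\'inez-P\'erez introduced in \cite{M1} two methods, $SL(\alpha)$ and $SL^*(\alpha)$, which postpone the merging of two dense blocks when the contact between them is thin. A positive integer $\alpha$, chosen by the user, determines what is thin. Their stability and their axiomatic properties were studied in \cite{M2} and \cite{M}.

There are two kinds of results about the choice of $\alpha$ in \cite{M}. First, on $n$ points, $SL(\alpha)=SL$ if $\alpha\geq\frac{n-2}{2}$ and $SL^*(\alpha)=SL$ if $\alpha\geq n-1$ (Propositions 4.2 and 4.3 there). Hence a sample has at most about $n/2$ different dendrograms for the first method and $n$ for the second. Next, the author asks whether the dendrograms for two values of $\alpha$ are related, and discusses examples in which neither refines the other (Examples 4.12 and 4.13 there). We know of no later improvement of these results. Our aim is to find how far they can be taken.

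We begin by showing that, on a subset of the sample, there is no relation at all. Given a finite metric space $X$ and any $k$ dendrograms over it, one can add points so that, for $\alpha=1,\dots,k$, both methods induce on $X$ the given dendrograms, with their exact heights. See Theorem \ref{T:universal}. In particular, property $A2$ of \cite{M}, which says that adding points does not increase the output distances, fails in every possible way.

Our main result is quantitative. The largest number of different dendrograms of $SL(\alpha)$ on $n$ points is not linear in $n$. Its order is exactly
\[
n\Big(\frac{\log\log n}{\log n}\Big)^2 .
\]
See Theorem \ref{T:main}. Moreover, for fixed $X$ and heights in $(1,2)$, every sequence of $k$ dendrograms can be prescribed with $O(k(\log k/\log\log k)^2)$ points, and this many are needed even to alternate between two dendrograms. See Theorem \ref{T:small} and Corollary \ref{C:size}. For $SL^*(\alpha)$, on the contrary, the linear bound has the right order. See Proposition \ref{P:star}.

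The idea of the construction is to make $SL(\alpha)$ read its own parameter, in $r$ digits and in base about $r$, so that $r^r$ is roughly $k$. To read a digit it has to recall the previous ones, and this consumes about $rk$ points. The upper bound shows that the resulting cost $r^2k$ cannot be avoided.

The basic ingredient of our examples, two dense blocks kept apart because they only share a simplex of low dimension, comes from \cite{M1}. For other families, which interpolate between the classical linkage functions, the dependence on a parameter was studied by Balcan, Nagarajan, Vitercik and White \cite{BNVW}. They bound the number of intervals with constant output and construct samples whose output oscillates. See also \cite{S}. In Section \ref{S:upper} we group the parameters by their common history, as in the execution trees of \cite{BDL}. The results of those papers do not cover the methods considered here.

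The old and the new results are compared in Table \ref{table}.

\section{Background and notation}

A \emph{dendrogram} over a finite set $X$ is a right-continuous family of partitions $\theta(t)$, $t\geq0$, which become coarser as $t$ grows, from the partition into singletons to $\{X\}$. We call $t$ the \emph{time}. The dendrogram is equivalent to the ultrametric $u(x,y)$ given by the first time at which $x,y$ share a block. See \cite{CM}.

Let $(X,d)$ be a finite metric space. The simplices of the Rips complex $F_t(X)$ are the nonempty subsets of diameter at most $t$. A simplex with $j+1$ points has dimension $j$.

\textbf{Notation}: For $B\subset X$, let $\dim_t(B):=\dim F_t(B)$. For disjoint $B,B'$, let $\delta_t(B,B')$ be the largest dimension of a simplex of $F_t(B\cup B')$ meeting both sets, or $0$ if there is none. Neither quantity decreases when $t$ or the sets grow. We omit $t$ when it is clear. All parameters $\alpha,\beta$ are positive integers.

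Let $0=t_0<t_1<\cdots$ be the distances in $X$. The dendrogram $\theta_\alpha$ of $SL(\alpha)$ starts with the singletons and only changes at these times. At \emph{step} $i$, let $G_\alpha^{t_i}$ be the graph on the blocks of $\theta_\alpha(t_{i-1})$ in which $B,B'$ are \emph{joined} if
\begin{equation}\label{E:rule}
\delta_{t_i}(B,B')\geq1\quad\text{and}\quad \alpha\,\delta_{t_i}(B,B')\geq\min\{\dim_{t_i}(B),\dim_{t_i}(B')\}.
\end{equation}
Then $\theta_\alpha(t_i)$ is obtained by merging each connected component of this graph. The blocks of $\theta_\alpha(t)$ are $t$-connected.

The dendrogram $\theta^*_\alpha$ of $SL^*(\alpha)$ uses the same rule to build a graph on its own blocks. A block $B$ is \emph{big} if $\alpha\cdot\#(B)$ is at least the largest cardinality of a block in its component, and \emph{small} otherwise. Each component of the subgraph of big blocks is merged. A component of the subgraph of small blocks is added to one of these if it is adjacent to no other.

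We denote the corresponding ultrametrics by $u_\alpha$ and $u^*_\alpha$.

\begin{remark}\label{R:star}
If the big blocks of a component span a connected subgraph, $SL^*(\alpha)$ merges the whole component. This happens at the first step, and for every component which is a complete graph.
\end{remark}

\begin{remark}\label{R:interval}
Starting from a given partition, one step of $SL(\alpha)$ gives a coarser or equal partition when $\alpha$ is larger. By induction, if $\alpha<\beta<\gamma$ and $\theta_\alpha=\theta_\gamma$, then $\theta_\beta=\theta_\alpha$.
\end{remark}

\section{Every sequence of dendrograms is possible}

\subsection{Circuits and gates}

\begin{definition}
A \emph{circuit} is a finite metric space given by the following data.
\begin{itemize}
\item[1.] The space is partitioned into \emph{cells}. Each cell has a point, its \emph{hub}, at distance $1$ from all its other points.
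\item[2.] At each time $t\in[1,2)$ a cell has a \emph{core}, a subset which contains the hub and some other point, and which may grow with $t$. The distance between two core points other than the hub is the first time at which both are in the core. The \emph{weight} of the cell is the cardinality of its core minus one.
\item[3.] There are pairwise disjoint sets, called \emph{links}, which never meet the cores. Each has at least two points, its \emph{pins}. A link is \emph{inserted} at some time $t\in(1,2)$, which means that its pins are at distance $t$ from each other. Cores only grow at times when a link is inserted.
\item[4.] All other pairs of distinct points are at distance $2$.
\end{itemize}
\end{definition}

The triangle inequality holds because the nonzero distances lie in $[1,2]$. We describe a circuit by listing its \emph{stages}, the successive times at which links are inserted. The points needed for links and cores are added to the cells.

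\textbf{Notation}: $[C^p,D^q,\dots]$ is a new link with $p$ pins in the cell $C$, $q$ pins in $D$, and so on. Exponents equal to $1$ are omitted. The block which currently contains the cell $C$ is $\widehat C$. The cell is \emph{free} if $\widehat C=C$.

At time $1$ the blocks of both methods are the cells. For $t<2$, a simplex which meets two cells is contained in an inserted link. A simplex inside a cell is contained in the core, in an edge through the hub, or in the union of the hub and an inserted link. Therefore, $\dim_t(B)$ is at least the largest weight $w$ of a cell of the block $B$, and it equals $w$ if no inserted link has more than $w$ pins in $B$. This last condition will hold whenever we need an upper bound on $\dim_t(B)$.

For fixed $\alpha$, define the \emph{level} of a block by $\lev(B):=\lceil\dim_t(B)/\alpha\rceil$. After time $1$, rule \eqref{E:rule} becomes
\[
B,B'\text{ are joined}\iff\delta(B,B')\geq\min\{\lev(B),\lev(B')\}.
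\]

\begin{definition}
Let $I=\{a,\dots,a'\}\subset\{1,\dots,k\}$ with $a'<2a$. Let $A$ and $Q$ be cells of constant weight greater than $2k$, and let $q$ be the weight of $Q$. An \emph{$I$-gate} from $A$ to $Q$ consists of a new cell $S$, of initial weight $a'+1$, and three stages:
\begin{itemize}
\item[1.] Insert $[A,S]$.
\item[2.] Raise the weight of $S$ to $2a$ and insert $[S,Q^2]$.
\item[3.] Insert $[A^q,S]$.
\end{itemize}
\end{definition}

\begin{lemma}\label{L:gate}
Suppose that a circuit begins with several gates, one after another, each with its own cells $S$ and $Q$. The cells $A$ may be shared. Let $\alpha\leq k$. At the end of these stages, for both methods and for each gate, $S\subset\hA$. Moreover, $Q\subset\hA$ if $\alpha\in I$, and $Q$ is free otherwise.
\end{lemma}

\begin{proof}
The blocks $\hA$ and $\hQ$ have level at least $3$, so links of dimension at most $2$ do not join them. At the first stage, $S$ is joined to $\hA$ if and only if $\alpha>a'$. Suppose $\alpha\leq a'$. At the second stage, $\lev(S)=\lceil2a/\alpha\rceil\geq2$. Thus $S$ is not joined to $\hA$, and it is joined to $Q$ if and only if $\alpha\geq a$. At the third stage the block $\widehat S$, which is $S$ or $S\cup Q$, has dimension at most $q$ and is joined to $\hA$.

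A finished gate produces no further edges. Hence there is at most one edge at each stage, and the two methods agree by Remark \ref{R:star}.
\end{proof}

\subsection{Prescribing the outputs}

\begin{theorem}\label{T:universal}
Let $(X,d)$ be a finite metric space and let $v_1,\dots,v_k$ be any ultrametrics on the set $X$. There is a finite metric space $Y$ containing $(X,d)$ isometrically, whose outputs satisfy
\[
u_\alpha(x,y)=u^*_\alpha(x,y)=v_\alpha(x,y)\qquad\text{for all }x,y\in X,\ 1\leq\alpha\leq k.
\]
\end{theorem}

\begin{proof}
Both methods commute with scaling, so we may assume that the nonzero values of $d,v_1,\dots,v_k$ lie in $(2,M)$ for some integer $M$. Take a circuit with cells $A_x$ and $Q_{x,\beta}$ of weight $2k+1$, for $x\in X$ and $\beta\leq k$, and with a $\{\beta\}$-gate from $A_x$ to $Q_{x,\beta}$. Regard its pairs at distance less than $2$ as the edges of a weighted graph, and enlarge this graph as follows.

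Join the hub of $A_x$ to the point $x$ by a path of $M$ unit edges. Attach another path of $M$ unit edges to the hub of each $A_x$ and each $Q_{x,\beta}$. Let $n_0$ be the number of vertices so far. At the end of each of the latter paths attach $\nu:=kn_0+2$ leaves by unit edges, and call them the \emph{ballast} of the cell. All these new points are counted in the corresponding cell. Finally, for $x\neq y$, join $x$ to $y$ by an edge of length $d(x,y)$, and join each ballast point of $Q_{x,\beta}$ to each ballast point of $Q_{y,\beta}$ by an edge of length $v_\beta(x,y)$.

Let $Y$ be the vertex set with the path metric. It contains $(X,d)$ isometrically, because $M$ exceeds the diameter of $X$. A path of length less than $M$ from a ballast point does not reach a hub. Hence, for $t<M$, a ballast point of $A_x$ is within distance $t$ only of points of $A_x$. Likewise, a ballast point of $Q_{x,\beta}$ is within distance $t$ only of points of cells $Q_{y,\beta}$ with $v_\beta(x,y)\leq t$. In particular, each $v_\beta(x,y)$ is a distance in $Y$.

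Fix $\alpha\leq k$. Before time $2$ the new points only add trees of unit edges to the cells, so Lemma \ref{L:gate} applies. The resulting blocks are $B_{x,\alpha}:=\widehat{A_x}\supset Q_{x,\alpha}$ and $B_{x,\beta}:=Q_{x,\beta}$ for $\beta\neq\alpha$. We claim that from then on, for $t<M$, the blocks of both methods are the sets
\[
B_{\Gamma,\beta}:=\bigcup_{x\in\Gamma}B_{x,\beta},\qquad\Gamma\text{ a class of the relation }v_\beta\leq t.
\]
Assume this before a step $t_i\in[2,M)$, and consider two current blocks. Each contains a ballast, so it has dimension at least $\nu-1>kn_0$.

If they lie in different sets of the partition claimed for $t_i$, a simplex meeting both has no ballast point. Its dimension is less than $n_0$, so they are not joined.

Otherwise they are $B_{\Gamma,\beta}$ and $B_{\Gamma',\beta}$, and the ballasts of the cells $Q_{x,\beta}$ with $x\in\Gamma\cup\Gamma'$ form a simplex with at least $(\#(\Gamma)+1)\nu$ points. A simplex of $B_{\Gamma,\beta}$ has at most $\#(\Gamma)\nu+n_0$ points, so the blocks are joined.

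Thus the components of the graph are complete and give the claimed partition. By Remark \ref{R:star}, the claim holds for both methods. Since $x\in B_{x,\alpha}$, the theorem follows.
\end{proof}

\section{Prescribing the outputs of $SL(\alpha)$ with few points}

The previous construction uses a cell of weight greater than $2k$ for each value of the parameter, and hence more than $k^2$ points. To save points we treat many values at once.

\subsection{Decoders}

Fix integers $a\geq1$ and $r\geq2$, and an interval $I=\{a,\dots,a'\}$ with $a'\leq3a/2$. Let $b:=2r+1$ and
\[
\lambda(\alpha):=\lceil6ra/\alpha\rceil\in\{4r,\dots,6r\}\qquad(\alpha\in I).
\]

We subdivide $I$ repeatedly. The only interval of \emph{depth} $0$ is $I$. Those of depth $1$ are the nonempty level sets of $\lambda$, so there are at most $b$ of them. For $1\leq j<r$, each interval $P$ of depth $j$ is divided into $\min\{b,\#(P)\}$ intervals of depth $j+1$, whose cardinalities differ by at most one. If $\#(I)\leq b^{r-1}$, the intervals of depth $r$ are singletons.

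List the pieces of each interval $P$ of depth less than $r$ as $P_1,\dots,P_b$, with repetitions if necessary. For every interval of depth $j$ fix an \emph{address} $(c_1,\dots,c_j)$, that is, a sequence of indices which leads to it from $I$.

The \emph{decoder} of $I$ has the following cells, where $1\leq j\leq r$ and $1\leq c\leq b$. The last column gives the level of the free cell for $\alpha\in I$.
\[
\begin{array}{c|c|c}
\text{cell}&\text{weight}&\text{level}\\\hline
Q&\text{at least }10ra&\text{more than }6r\\
W&10ra&\text{more than }6r\\
T_j&6ra&\lambda(\alpha)\\
E_{j,c}&9a&\text{between $6$ and }9\\
L_{j,c},\ U_{j,c}&\text{initially $2a$, always at most }4a&\text{between $2$ and }4
\end{array}
\]
The block $\hQ$ will collect the cells $E_{j,c}$ which correspond to the digits of $\alpha$, and $\hW$ will collect the others. The digits are read back by means of the following links.

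\begin{definition}
Let $T$ be a cell of weight $6ra$. A \emph{key} of the interval $I$ of depth $0$ to $T$ is a link $[T,Q^{6r}]$. Let $P$ have depth $j\geq1$ and address $(c_1,\dots,c_j)$, and let $\lambda_P$ be the value of $\lambda$ on $P$. A \emph{key} of $P$ to $T$ is a link
\[
[\,T,\ Q^{3r},\ E_{1,c_1}^{\,\lambda_P-3r-j+1},\ E_{2,c_2},\dots,E_{j,c_j}\,].
\]
\end{definition}

The exponent of $E_{1,c_1}$ is positive, and this key has $\lambda_P\leq6r$ pins outside $T$.

The decoder runs in \emph{rounds} $j=1,\dots,r$. Round $j$ consists of the following stages. Instructions involving $c$ are carried out for all $c$ at once.
\begin{itemize}
\item[1.] Insert $[Q,T_j,L_{j,c}]$ and $[Q,T_j,U_{j,c}]$.
\item[2.] For each interval $P$ of depth $j-1$, from left to right, there are two stages:
\begin{itemize}
\item[a)] Raise the weight of $L_{j,c}$ to $2\min P_c$ and that of $U_{j,c}$ to $2\max P_c+1$. Insert a key of $P$ to $T_j$.
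\item[b)] Insert $[Q^2]$. This only makes the algorithm take one more step.
\end{itemize}
\item[3.] Insert $[L_{j,c},W^4]$ and $[U_{j,c},E_{j,c}^4]$.
\item[4.] Insert $[Q^5,L_{j,c}^4,U_{j,c}]$.
\item[5.] Insert $[W^9,E_{j,c}]$.
\end{itemize}
The weights in 2a) do not decrease, since the intervals are taken from left to right, and they are at most $3a+1\leq4a$.

\begin{remark}\label{R:size}
There are at most $\#(I)\leq a$ intervals of each depth. Thus each round uses $O(ra)$ pins and $O(ra)$ core points. Apart from the core of $Q$, the decoder has $O(r^2a)$ points.
\end{remark}

Fix $\alpha\in I$. We say that round $j$ is \emph{recorded} if $\hQ\neq\hW$, all the cells with first index $j$ lie in $\hQ\cup\hW$, and
\[
E_{j,c}\subset\hQ\iff\alpha\in P_c,
\]
where $P$ is the interval of depth $j-1$ containing $\alpha$.

\begin{lemma}\label{L:key}
Suppose that rounds $1,\dots,j$ are recorded, and let $P$ have depth $j\geq0$ and address $(c_1,\dots,c_j)$. Then $\alpha\in P$ if and only if $E_{i,c_i}\subset\hQ$ for every $i\leq j$. Moreover, a key of $P$ to a free cell $T$ has fewer than $\lambda(\alpha)$ pins in $\hW$, and it has at least $\lambda(\alpha)$ pins in $\hQ$ if and only if $\alpha\in P$.
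\end{lemma}

\begin{proof}
The first assertion follows by induction along the address, and the second is clear for $j=0$. Let $j\geq1$. At most $\lambda_P-3r\leq3r<\lambda(\alpha)$ pins lie in $\hW$. If $E_{1,c_1}\subset\hW$, then $\alpha\notin P$ and at most $3r+j-1<\lambda(\alpha)$ pins lie in $\hQ$. If $E_{1,c_1}\subset\hQ$, then $\lambda(\alpha)=\lambda_P$, and all the $\lambda_P$ pins outside $T$ lie in $\hQ$ exactly when $\alpha\in P$.
\end{proof}

\begin{prop}\label{P:decoder}
If $SL(\alpha)$ is applied to the decoder with $\alpha\in I$, then every round is recorded after its last stage.
\end{prop}

\begin{proof}
All the links have dimension at most $6r$, so $\hQ$ and $\hW$ are never joined by an edge. We will also see that no block is joined to both at the same step. Assume that the rounds before $j$ are recorded. Write $T=T_j$ and, for any fixed $c$, write $L,U,E$ for the cells with indices $j,c$. Let $P$ be the interval of depth $j-1$ containing $\alpha$.

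While $T$ is free, the triangles of stage 1 have their pins in three different blocks of level at least $2$, so they produce no edge. By Lemma \ref{L:key}, the keys of the intervals before $P$ produce no edge either. At stage 2a) for $P$, the only edge joins $T$ to $\hQ$.

At the following stage 2b) we have $\delta(\hQ,L)=\delta(\hQ,U)=2$, and the weights of $L$ and $U$ are $2\min P_c$ and $2\max P_c+1$. Hence
\[
L\text{ is joined to }\hQ\iff\alpha\geq\min P_c,\qquad
U\text{ is joined to }\hQ\iff\alpha>\max P_c.
\]
If one of these cells stays free, its level is at least $3$ and cannot decrease. So nothing else happens before stage 3.

At stage 3, $L$ is joined to $\hW$ if it is free, and $U$ is joined to $E$ if it is free. The block $U\cup E$ then has dimension $9a$, and so its level is between $6$ and $9$. If instead $U\subset\hQ$, then $\delta(\hQ,E)=4$ and $E$ stays free. At stage 4 there are three cases.
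\begin{itemize}
\item If $\alpha<\min P_c$, then $L\subset\hW$. We have $\delta(\hQ,U\cup E)=5$ and $\delta(\hW,U\cup E)=4$, so $U\cup E$ is joined to nothing.
\item If $\alpha\in P_c$, then $L\subset\hQ$. We have $\delta(\hQ,U\cup E)=9$ and $\delta(\hW,U\cup E)=0$, so $U\cup E$ is joined to $\hQ$ only.
\item If $\alpha>\max P_c$, the new link lies inside $\hQ$ and $E$ stays free.
\end{itemize}
At stage 5, in the first and the third case, $\delta(\hW,\widehat E)=9$ and $\delta(\hQ,\widehat E)\leq5$. Thus $\widehat E$ is joined to $\hW$ only, and round $j$ is recorded.
\end{proof}

\begin{remark}\label{R:embed}
Only a lower bound on the level of $\hQ$ was used. So the proof is valid inside a larger circuit if, while the decoder runs, the links which leave it lie inside $\hQ$, and $\hQ$ is not joined to any block outside it.
\end{remark}

\subsection{The construction}

\begin{theorem}\label{T:small}
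There is an absolute constant $C$ with the following property. Let $(X,d)$ be a metric space with $m\geq2$ points, let $k\geq3$, and let $v_1,\dots,v_k$ be ultrametrics on $X$. Suppose that the nonzero values of $d,v_1,\dots,v_k$ lie in $(1,2)$. Then there is a metric space $Y$ containing $(X,d)$ isometrically, with
\[
\#(Y)\leq C\,mk\Big(m+\Big(\frac{\log k}{\log\log k}\Big)^2\Big),
\]
such that $u_\alpha(x,y)=v_\alpha(x,y)$ for all $x,y\in X$ and $1\leq\alpha\leq k$.
\end{theorem}

Any finite family of dendrograms can be brought to this range of heights by one increasing change of the time.

\begin{proof}
Let $r\geq2$ be the least integer with $(2r+1)^{r-1}\geq k$. Then $r=O(\log k/\log\log k)$ and $\log k=O(r^2)$. Partition $\{1,\dots,k\}$ into consecutive \emph{windows} $I=\{a,\dots,\min\{k,\lfloor3a/2\rfloor\}\}$. There are $O(\log k)$ windows and the sum of their left ends $a$ is at most $3k$.

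For each $\beta\leq k$, choose a minimum spanning tree of $(X,v_\beta)$, with edges $e_{\beta,1},\dots,e_{\beta,m-1}$. Since $v_\beta$ is an ultrametric, $v_\beta(x,y)$ is the largest length of an edge on the path from $x$ to $y$ in this tree.

\emph{The space.} For each $x\in X$, take a cell $A_x$ of weight $mk+1$ which contains $x$ as a point outside the core and the links. For each $x$ and each window $I$, take a decoder $D_{x,I}$ of $I$ whose cell $Q_{x,I}$ has weight $10ra+2k$, and an $I$-gate from $A_x$ to $Q_{x,I}$. Run all the gates and then all the decoders, one after another, at times smaller than the nonzero values of $d,v_1,\dots,v_k$.

For each window $I$, add \emph{output cells} $O_{I,1},\dots,O_{I,m-1}$ of weight $6ra$. For $\beta\in I$ and $e_{\beta,i}=\{x,y\}$, insert at time $v_\beta(x,y)$ two keys of the interval $\{\beta\}$ of depth $r$ to $O_{I,i}$, one from $D_{x,I}$ and one from $D_{y,I}$.

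Finally, give the points of $X$ their distances $d$. Before time $2$ this only adds simplices contained in $X$. Let $Y$ be the resulting space.

The cores of the cells $A_x$ have $O(m^2k)$ points. By Remark \ref{R:size}, the gates, decoders, output cells and output keys of a window use $O(m(r^2a+k))$ points. Summing over the windows gives the bound on $\#(Y)$.

\emph{The other windows.} Fix $\alpha\leq k$, and let $I$ be its window. For a window $I'\neq I$, let $Y_{I'}$ be the union of its decoders and output cells. By Lemma \ref{L:gate}, after the gates $Y_{I'}$ is a union of blocks. This remains true before time $2$. Indeed, a simplex which meets $Y_{I'}$ and its complement lies in a link $[S,Q_{x,I'}^2]$. The two blocks it meets contain $A_x$ and $Q_{x,I'}$, so their levels are at least $3$. From now on we ignore the sets $Y_{I'}$.

\emph{The window of $\alpha$.} After the gates, $Q_{x,I}$ lies in the block of $x$. By Proposition \ref{P:decoder} and Remark \ref{R:embed}, all the rounds of each $D_{x,I}$ are then recorded. At this point the blocks are the blocks $\widehat{Q_{x,I}}\ni x$, the blocks $\widehat{W_{x,I}}$, and the free output cells.

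From here until time $2$, two blocks which are not free output cells are never joined. Their levels exceed $6r$, so no link joins them. If both meet $X$, their levels also exceed $m$, so no simplex in $X$ joins them. There is no link between two output cells.

Therefore, by induction on the steps, the blocks $\widehat{W_{x,I}}$ do not change and Lemma \ref{L:key} applies to every key to a free output cell. The keys of $\{\beta\}$ with $\beta\neq\alpha$ produce no edge. If $e_{\alpha,i}=\{x,y\}$, the cell $O_{I,i}$ stays free until time $v_\alpha(x,y)$, when it is joined exactly to the blocks of $x$ and of $y$.

Thus, at time $t<2$, the partition induced on $X$ is given by the components of the forest of edges $e_{\alpha,i}$ of length at most $t$. This is the dendrogram of $v_\alpha$.
\end{proof}

\section{An upper bound for $SL(\alpha)$}\label{S:upper}

In this section we prove that large parameters give few dendrograms.

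\begin{theorem}\label{T:upper}
Let $J\geq2$ be an integer and $n\geq J^6$. A metric space $X$ with at most $n$ points has at most $J^{40J}$ different dendrograms $\theta_\alpha$ with $\alpha\geq n/J^2$.
\end{theorem}

\textbf{Notation}: Let $K:=J^2$ and $h:=n/K\geq K^2$. In this section all parameters are at least $h$. We write $\theta_\alpha[i]$, $\dim_i$ and $\delta_i$ for $\theta_\alpha(t_i)$, $\dim_{t_i}$ and $\delta_{t_i}$. A set is \emph{heavy} if it has more than $h$ points, and \emph{light} otherwise. A family of disjoint heavy sets has fewer than $K$ members.

\subsection{Merges common to all parameters}

Let $\rho_0$ be the partition into singletons. Join two blocks $B,B'$ of $\rho_{i-1}$ if $\delta_i(B,B')\geq K$, or if $\delta_i(B,B')\geq1$ and one of them is light. Let $\rho_i$ be obtained by merging the connected components.

\begin{lemma}\label{L:rho}
For every $\alpha$ and $i$, $\rho_i$ refines $\theta_\alpha[i]$ and both have the same light blocks. In particular, every heavy block of $\theta_\alpha[i]$ is a union of heavy blocks of $\rho_i$.
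\end{lemma}

\begin{proof}
Assume this for $i-1$, and let $B,B'\in\rho_{i-1}$ be joined. If $B$ is light, it is a block of $\theta_\alpha[i-1]$ of dimension less than $\alpha$. If $\delta_i(B,B')\geq K$, then $\alpha\,\delta_i(B,B')\geq n$. In both cases the blocks of $\theta_\alpha[i-1]$ containing $B$ and $B'$ are equal or joined. Hence $\rho_i$ refines $\theta_\alpha[i]$.

A light block of $\rho_i$ is a union of light blocks of $\rho_{i-1}$, so it is at distance more than $t_i$ from its complement. It is therefore a block of $\theta_\alpha[i]$. The remaining blocks of $\theta_\alpha[i]$ are unions of heavy blocks of $\rho_i$.
\end{proof}

The minimal heavy sets among the blocks of all the $\rho_i$ are disjoint. Choose a point in each, and let $Z$ be the set of these points. Then $\#(Z)<K$, and every heavy block of any $\rho_i$ or $\theta_\alpha[i]$ meets $Z$. If a point $x$ lies in a heavy block of some $\rho_i$, choose a point of $Z$ in the first such block and call it the \emph{label} of $x$. Whenever the block of $x$ in $\rho_i$ is heavy, it contains the label of $x$.

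\begin{definition}
Step $i$ is a \emph{fusion} if some block of $\rho_i$ contains at least two heavy blocks of $\rho_{i-1}$, and a \emph{large fusion} if some block contains more than $J$ of them. Step $i$ is \emph{active} for $\alpha$ if two heavy blocks of $\theta_\alpha[i-1]$ lie in one block of $\theta_\alpha[i]$. It is \emph{major} for $\alpha$ if this happens for two blocks with more than $Jh$ points each.
\end{definition}

\begin{remark}\label{R:count}
A fusion or an active step reduces the number of blocks meeting $Z$ in the corresponding partition, and a large fusion reduces it by at least $J$. So there are fewer than $K$ fusions, fewer than $J$ large fusions and, for each $\alpha$, fewer than $K$ active steps. The same argument, applied to the minimal blocks of $\theta_\alpha$ with more than $Jh$ points, shows that fewer than $n/(Jh)=J$ steps are major for $\alpha$.
\end{remark}

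We now \emph{mark} some steps, independently of $\alpha$. Mark every fusion. Also, for every sequence $(z_0,\dots,z_\ell)$ in $Z$ with $1\leq\ell\leq J$, mark the first step $i$, if any, such that $F_{t_i}(X)$ has an $\ell$-simplex whose vertices lie in heavy blocks of $\rho_{i-1}$ and have labels $z_0,\dots,z_\ell$. The number of marked steps is at most $\sum_{s=1}^{J+1}(K-1)^s<K^{J+1}$.

\begin{lemma}\label{L:active}
If step $i$ is active for $\alpha$, then $e\leq i<e+K$ for some step $e$ which is marked or major for $\alpha$.
\end{lemma}

\begin{proof}
There are fewer than $K$ active steps. So it suffices to show that if $i$ is active, but neither marked nor major, then $i-1$ is active.

Take a shortest path in $G_\alpha^{t_i}$ between two different heavy blocks $B,B'$. Its interior vertices are light. If there were any, $i$ would be a fusion by Lemma \ref{L:rho}. Hence $B$ and $B'$ are joined. Put
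\[
\mu:=\min\{\dim_i(B),\dim_i(B')\},\qquad\ell:=\max\{1,\lceil\mu/\alpha\rceil\}\leq\delta_i(B,B').
\]
If $\ell>J$, then $\mu>Jh$ and $i$ is major. Thus $\ell\leq J$.

Choose an $\ell$-simplex $\sigma$ of $F_{t_i}(B\cup B')$ meeting both blocks. As $i$ is not marked, $F_{t_{i-1}}(X)$ has an $\ell$-simplex $\sigma'$ with the same labels whose vertices lie in heavy blocks of $\rho_{i-2}$. Corresponding vertices of $\sigma$ and $\sigma'$ lie in the same block of $\theta_\alpha[i-1]$. So $\sigma'$ is contained in $B\cup B'$ and meets both.

Suppose that $i-1$ is not active. Then $B$ and $B'$ each contain only one heavy block of $\theta_\alpha[i-2]$, say $B_0$ and $B_0'$. The simplex $\sigma'$ shows that $\delta_{i-1}(B_0,B_0')\geq\ell$. Since $\alpha\ell\geq\mu\geq\min\{\dim_{i-1}(B_0),\dim_{i-1}(B_0')\}$, these blocks were joined at step $i-1$. This is a contradiction.
\end{proof}

\subsection{Where two parameters separate}

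Two parameters \emph{separate at step $i$} if $i$ is the first step at which their partitions differ. If $\alpha<\beta$ separate at $i$, some blocks $B,B'$ of $\theta_\alpha[i-1]=\theta_\beta[i-1]$ are joined for $\beta$ and not for $\alpha$. That is,
\begin{equation}\label{E:sep}
\alpha\delta<\mu\leq\beta\delta,\quad\text{where }\delta=\delta_i(B,B'),\ \mu=\min\{\dim_i(B),\dim_i(B')\}.
\end{equation}
It follows that $1\leq\delta<K$ and $\mu>h$. In particular, both blocks are heavy and $i$ is active for $\beta$.

\begin{lemma}\label{L:thresholds}
For every step $i$ which is not a large fusion there is a set $\Theta_i\subset\mathbb R$ which meets $(\alpha,\beta]$ whenever $\alpha<\beta$ separate at $i$, with $\#(\Theta_i)<K^{J+1}$. If $i$ is not a fusion, one can take $\#(\Theta_i)<K^2$.
\end{lemma}

\begin{proof}
In \eqref{E:sep}, suppose that $\mu=\dim_i(B)$, and take a simplex $\sigma\subset B$ of dimension $\mu$. It has more than $K^2$ vertices, which lie in fewer than $K$ heavy blocks of $\rho_{i-1}$. One of these blocks, $H$, contains more than $K$ vertices. So $\delta_i(H,H')\geq K$ for any other block $H'$ which meets $\sigma$.

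Hence all the blocks of $\rho_{i-1}$ meeting $\sigma$ lie in one block of $\rho_i$. There are at most $J$ of them, and only one if $i$ is not a fusion. Their union $V$ satisfies $\sigma\subset V\subset B$, so $\dim_i(V)=\mu$. It suffices to take as $\Theta_i$ the numbers $\dim_i(V)/\delta$, where $1\leq\delta<K$ and $V$ is a nonempty union of at most $J$ heavy blocks of $\rho_{i-1}$, or a single one if $i$ is not a fusion.
\end{proof}

\begin{lemma}\label{L:departures}
For fixed $\alpha$, there are fewer than $K^3$ steps at which $\alpha$ separates from some other parameter.
\end{lemma}

\begin{proof}
Let $i$ be such a step. Take $B,B',\delta$ as in \eqref{E:sep} for the two parameters, and choose $z\in Z\cap B$ and $z'\in Z\cap B'$. Note that $i\geq2$, since the blocks are heavy. While $z,z'$ lie in different blocks of $\theta_\alpha[j-1]$, let $f(j)$ be the value of $\delta_j$ on these two blocks. The function $f$ is nondecreasing and $f(i)=\delta$.

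If $f(i-1)=\delta$, the larger parameter would have joined the blocks of $z$ and $z'$ at step $i-1$, since dimensions do not decrease. Hence $i$ is the first step with $f(i)=\delta$, and it is determined by $(z,z',\delta)$.
\end{proof}

\subsection{Counting the dendrograms}

\begin{proof}[Proof of Theorem \ref{T:upper}]
Let $\Theta$ be the union of the sets $\Theta_i$ such that $i$ is not a large fusion and $e\leq i<e+K$ for some marked step $e$. For any step $e$, let $\Theta'_e$ be the union of the sets $\Theta_i$ such that $i$ is not a fusion and $e<i<e+K$. Then
\[
\#(\Theta)<K^{2J+3},\qquad\#(\Theta'_e)<K^3.
\]
The \emph{position} of $\alpha$ in a finite set of numbers is the number of its elements which are at most $\alpha$.

An \emph{event} of $\alpha$ is a step which is a large fusion or is major for $\alpha$. By Remark \ref{R:count}, $\alpha$ has fewer than $2J$ events. The \emph{code} of $\alpha$ consists of its position in $\Theta$ followed, for each event $e$ in increasing order, by the triple
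\[
\big(e,\ \theta_\alpha[e],\ \text{position of $\alpha$ in }\Theta'_e\big).
\]

\emph{Claim.} Suppose that two parameters have the same position in $\Theta$ and the same first $s\geq0$ triples, and that they separate at step $i$. Then one of them has an $(s+1)$-th event, at a step not later than $i$.

Suppose not, and call the parameters $\alpha<\beta$. All their events up to step $i$ are then among the $s$ common ones. Step $i$ is not one of these, because the partitions differ there. In particular, $i$ is not a large fusion, and $\Theta_i$ meets $(\alpha,\beta]$.

Since $\Theta$ does not meet $(\alpha,\beta]$, there is no marked step $e$ with $e\leq i<e+K$. In particular, $i$ is not a fusion. As $i$ is active for $\beta$, Lemma \ref{L:active} gives a step $e$, major for $\beta$, with $e\leq i<e+K$. This is one of the common events, so $e<i$. But then $\Theta'_e\supset\Theta_i$ meets $(\alpha,\beta]$, and the triples at $e$ differ. This proves the claim.

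By the claim, parameters with the same code have the same dendrogram. To count the codes, fix the position in $\Theta$ and the first $s$ triples. Among the parameters with these data which have an $(s+1)$-th event, choose $\alpha_0$ for which this event, $e_0$, is latest. Let $\alpha$ be any of these parameters, with $(s+1)$-th event $e\leq e_0$.

By the claim, $\alpha$ and $\alpha_0$ have the same partitions before step $e$. If $e<e_0$, then $e$ is an event of $\alpha$ and not of $\alpha_0$. So it is major for $\alpha$ only, and they separate at $e$. By Lemma \ref{L:departures}, there are at most $K^3$ possible values of $e$, including $e_0$.

Given $e$, the partition $\theta_\alpha[e-1]$ is known. By Remark \ref{R:interval}, the possible partitions $\theta_\alpha[e]$ form a chain under refinement. They have the same light blocks and fewer than $K$ heavy ones, so there are at most $K$ of them. There are at most $K^3$ positions in $\Theta'_e$.

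Thus a code either ends or continues in one of at most $K^7$ ways. The number of codes is at most
\[
K^{2J+3}(K^7+1)^{2J}\leq K^{20J}=J^{40J}.\qedhere
\]
\end{proof}

\section{The number of dendrograms of $SL(\alpha)$ and $SL^*(\alpha)$}

\textbf{Notation}: Let $N(n)$ be the largest number of different dendrograms $\theta_\alpha$, $\alpha\geq1$, of a metric space with at most $n$ points. Let $N^*(n)$ be the same number for $\theta^*_\alpha$. We write $f\asymp g$ if $f/g$ is eventually bounded between two positive constants.

\begin{theorem}\label{T:main}
$\displaystyle N(n)\asymp n\Big(\frac{\log\log n}{\log n}\Big)^2$.
\end{theorem}

\begin{proof}
Let $J:=\lfloor\log n/(80\log\log n)\rfloor$. For large $n$, Theorem \ref{T:upper} applies and $J^{40J}\leq\sqrt n$. There are fewer than $n/J^2$ parameters below $n/J^2$. Hence $N(n)\leq n/J^2+\sqrt n$, which gives the upper bound.

For the lower bound, apply Theorem \ref{T:small} to $k$ different ultrametrics on two points, where $k=\lfloor cn(\log\log n/\log n)^2\rfloor$. If the constant $c>0$ is small, the space obtained has at most $n$ points.
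\end{proof}

It follows that, for fixed $X$, the size in Theorem \ref{T:small} is optimal for every sequence whose consecutive terms differ.

\begin{cor}\label{C:size}
There is a constant $c>0$ with the following property. Let $k\geq3$ and let $Y$ be a finite metric space with $u_\alpha\neq u_{\alpha+1}$ for $1\leq\alpha<k$. Then $\#(Y)\geq ck(\log k/\log\log k)^2$.
\end{cor}

\begin{proof}
By Remark \ref{R:interval}, the dendrograms $\theta_1,\dots,\theta_k$ are all different. So $k\leq N(\#(Y))$, and the bound follows from Theorem \ref{T:main}.
\end{proof}

Theorem \ref{T:upper} is also sharp, up to the constant in the exponent.

\begin{cor}
There are constants $c,C>0$ such that, for small $\varepsilon>0$ and $n\geq n_0(\varepsilon)$, the largest number of different dendrograms $\theta_\alpha$ with $\alpha\geq\varepsilon n$ on at most $n$ points lies between $(1/\varepsilon)^{c/\sqrt\varepsilon}$ and $(1/\varepsilon)^{C/\sqrt\varepsilon}$.
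\end{cor}

\begin{proof}
For the upper bound take $J=\lceil\varepsilon^{-1/2}\rceil$. For the lower bound take the decoder with $a=\lceil\varepsilon n\rceil$, $a'=\lfloor3a/2\rfloor$, $r=\lfloor c_1\varepsilon^{-1/2}\rfloor$ and $Q$ of weight $10ra$. By Remark \ref{R:size}, it has at most $n$ points if the constant $c_1>0$ is small. For large $n$ we have $\#(I)\geq b^r$, so there are at least $b^{r-1}$ intervals of depth $r$. By Proposition \ref{P:decoder} and Lemma \ref{L:key}, parameters in different intervals give different dendrograms.
\end{proof}

There is no logarithmic saving for the second method.

\begin{prop}\label{P:star}
$\lfloor n/3\rfloor\leq N^*(n)\leq n-1$ for $n\geq3$.
\end{prop}

\begin{proof}
The upper bound holds because $SL^*(\alpha)=SL$ for $\alpha\geq n-1$, by \cite[Proposition 4.3]{M}.

Let $q:=\lfloor n/3\rfloor-1$ and choose $1<s_1<\dots<s_q<2$. Take points $w,w',w''$ and $z_i,p_i,p_i'$ for $1\leq i\leq q$, with
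\[
d(w,w')=d(w,w'')=d(p_i,p_i')=1,\qquad d(w,z_i)=d(z_i,p_i)=s_i,
\]
and all the other nonzero distances equal to $2$. Let $\alpha=3j-1$ with $1\leq j\leq q+1$.

We argue by induction on $i\leq\min\{j,q\}$. Just before time $s_i$ the block of $w$ has $3i$ points. At time $s_i$ the only edges join $\{z_i\}$ to this block and to $\{p_i,p_i'\}$. If $i<j$, the three blocks are big and they are merged. If $i=j$, then $\alpha<3j\leq2\alpha$. So $\{z_j\}$ is a small block between two nonadjacent big blocks, and nothing is merged.

Hence, for $j\leq q$, $j$ is the first index $i$ with $u^*_\alpha(w,z_i)>s_i$. For $j=q+1$ there is no such index. This gives $q+1$ different dendrograms.
\end{proof}

\begin{remark}
The lower bounds for $N(n)$ and $N^*(n)$ also hold for Euclidean samples. Replacing each nonzero distance $t$ by $1+\eta t$, with $\eta>0$, only changes the times in the dendrograms. For small $\eta$ the new space is a small perturbation of a regular simplex, so it embeds isometrically in $\mathbb R^{n-1}$.
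\end{remark}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
&$SL(\alpha)$&$SL^*(\alpha)$\\\hline
Output monotone in $\alpha$ \cite{M}&no&no\\\hline
Any $k$ outputs can be prescribed on a subset&yes&yes\\\hline
Bound on the number of dendrograms from \cite{M}&$\lceil\frac{n-2}{2}\rceil$&$n-1$\\\hline
Order of the largest number of dendrograms&$n\big(\frac{\log\log n}{\log n}\big)^2$&$n$\\\hline
\end{tabular}
\medskip
\caption{Dependence of the two methods on the parameter.}
\label{table}
\end{table}

\section{Conclusions}

Knowing how $SL(\alpha)$ or $SL^*(\alpha)$ clusters a subset of the sample for finitely many values of $\alpha$ places no restriction on how it clusters that subset for another value. Restrictions appear when the size of the sample is bounded. The linear bound on the number of dendrograms which follows from \cite{M} can be improved by a factor of order exactly $(\log n/\log\log n)^2$ for $SL(\alpha)$, and at most by a constant factor for $SL^*(\alpha)$.

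These are worst-case results. We have not determined the number of dendrograms in a Euclidean space of fixed dimension, nor the least number of points needed to prescribe $k$ outputs of $SL^*(\alpha)$.

\end{document}
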